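# Sharp block-size bounds for aggregation and block smoothers in two-grid methods for block Toeplitz diffusion systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how two-grid convergence must depend on the size of the smoother blocks. We treat nearest-neighbour diffusion matrices with bounded contrast on a grid of $(nd)^k$ points. These matrices are $k$-level block Toeplitz when the coefficients have period $d$. A method consists of a fixed number, at least six, of non-expansive block sweeps and one coarse correction of rank at most $\gamma n^k$. The blocks have diameter less than $d$ and arbitrary shape.

For $k\ge2$, $n\ge6$, $d\ge3$ and $\gamma\ge1$ we find, up to constants, the largest possible gap between 1 and the energy norm of the iteration matrix. For disjoint blocks it is $\min\{1,\gamma^{1/(k-1)}/d\}$. If each unknown may lie in two blocks, it is $\min\{1,\gamma/\log d\}^2$ for $k=2$ and $\log^{-2}(2+d\gamma^{-1/(k-2)})$ for $k\ge3$.

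For $\gamma=1$ the bounds are attained by block Jacobi and plain aggregation with a suitably scaled coarse correction. Block Jacobi on three shifted partitions, with an over-relaxation parameter proportional to $d$, converges uniformly in $n$ and $d$ for every $k\ge1$.

**MSC:** 65N55, 65F08, 65F10, 15B05.

## 1 Introduction

A multigrid method for block Toeplitz systems is usually called optimal when its convergence rate does not depend on the number of blocks. This paper concerns the dependence on the size of the blocks.

The symbol-based methods of [3] retain the block structure on all levels. An and Su [1] aggregate the unknowns of each block instead, which gives a scalar Toeplitz coarse matrix. Bolten, Donatelli, Ferrari and Furci [4] combine this aggregation with block Jacobi smoothing and with over-relaxation of the coarse correction, a device due to Blaheta and Braess [2, 5]. Their analysis keeps the block size fixed, and their iteration counts grow with it. For the one-dimensional Laplacian, [4, Table 2] reports 33, 52 and 88 two-grid iterations for block sizes 2, 4 and 8. We ask how much of this growth can be removed by other parameters, other blocks or other coarse spaces.

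In domain decomposition, the side $d$ of a block corresponds to $H/h$. Condition number bounds of order $H/h$ for minimal overlap [12] and $\log^2(H/h)$ for substructuring [6] are classical. Brenner [8], Brenner and Sung [10], and Brenner and He [9] proved matching lower bounds for specific preconditioners, with regular subdomains and prescribed coarse spaces. For a given smoother, the best coarse space of a given dimension is described by a generalized eigenvalue problem [7, 23]. Upper bounds for block smoothers with spectral coarse spaces were recently obtained in [16]. These results do not determine what can be gained by optimizing the blocks as well.

Our first aim is to settle this for nearest-neighbour diffusion matrices with bounded contrast on $(nd)^k$ points, where $k\ge2$ and $n\ge6$. Suppose that the blocks have diameter less than $d$, that each unknown lies in at most $m\in\{1,2\}$ blocks, and that the coarse correction has rank at most $\gamma n^k$, with $\gamma\ge1$. Set

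$$
K_1(d,\gamma)=1+\frac{d}{\gamma^{1/(k-1)}},\qquad
K_2(d,\gamma)=\begin{cases}\left(1+\gamma^{-1}\log d\right)^2,&k=2,\\[2pt] \log^2\left(2+d\,\gamma^{-1/(k-2)}\right),&k\ge3.\end{cases}\tag{1}
$$

We prove that a cycle with $\nu$ non-expansive sweeps has energy norm at least $1-C\nu^2/K_m$, and that $1-c/K_m$ is achieved with six sweeps.

The case $m=1$ is elementary. The main difficulty is the lower bound for $m=2$ and $k\ge3$, because the blocks have no regularity. We use the Hex theorem [13], with the length scale as an extra coordinate, and a weighted form of Papasoglu's method of minimal separating sets [19].

Our second aim is to show that, for $\gamma=1$, the components used in [4] reach these limits once the smoother blocks may be shifted against the aggregates. Two shifted block Jacobi sweeps lower the energy of every piecewise constant vector by a factor of order $d$. This permits over-relaxation of order $d$, and with three partitions the rate becomes independent of $n$ and $d$. Lowering the energy of the coarse basis is the principle of smoothed aggregation [22], where large aggregates are handled by polynomials of degree proportional to $d$ [11]. Here the number of sweeps is fixed, and the coarse matrix remains that of plain aggregation.

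Section 2 defines the matrices and the methods. Section 3 proves the lower bounds. Section 4 gives the matching constructions and shows that over-relaxation of order $d$ is needed with plain aggregation. Section 5 returns to the one-dimensional example of [4], and Section 6 states the conclusions.

## 2 Two-grid methods for structured diffusion systems

Fix integers $k\ge1$, $n\ge1$, $d\ge3$, and let $\Omega=\{0,\dots,nd-1\}^k$. Vectors are real functions on $\mathbb Z^k$ that vanish outside $\Omega$. Distances are taken in the maximum norm $|\cdot|$, and $\mathsf B(x,\rho)$ is the closed lattice ball. A *cube of side $\ell$* is a translate of $\{0,\dots,\ell-1\}^k$. We write $\ell(Q)$ for the side of a cube $Q$.

An edge $e$ joins two points that differ by a coordinate unit vector, and $\nabla_ev$ is the difference of $v$ along $e$. For a set $S$, let $v_S$ be the mean of $v$ on $S$, and put
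$$\mathcal E_S(v)=\sum_{e\subset S}(\nabla_ev)^2,\qquad \mathcal E=\mathcal E_{\mathbb Z^k}.$$
The coefficient matrix $A$ is defined by
$$\langle u,v\rangle_A=u^TAv=\sum_e a_e\,\nabla_eu\,\nabla_ev,\qquad 1\le a_e\le\Lambda.\tag{2}$$
All constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $k$ and $\Lambda$.

Let $\Omega_i=di+\{0,\dots,d-1\}^k$ for $i\in\mathbb Z^k$. The $n^k$ cubes $\Omega_i\subset\Omega$ are the *aggregates*. The grid transfer operator is given by $Py=y_i$ on $\Omega_i$, where coarse vectors are also extended by zero. Thus
$$\|Py\|_A^2\asymp d^{k-1}\mathcal E(y).\tag{3}$$
The $A$-orthogonal projector onto the range of $P$ is $\Pi=P(P^TAP)^{-1}P^TA$.

If the weights $a_e$ have period $d$, then $A$ is a $k$-level block Toeplitz matrix with a $d^k\times d^k$ symbol $\mathbf f$. The kernel of $\mathbf f(0)$ is spanned by the vector of all ones. Hence $P$ is the multilevel form of the operator in [4], and $P^TAP$ is a scalar $k$-level Toeplitz matrix. Our proofs do not need periodicity.

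### 2.1 The class of methods

A *block system of multiplicity $m$* is a family $\mathcal B$ of subsets of $\Omega$ of diameter less than $d$, such that each point of $\Omega$ lies in at least one and at most $m$ of them. Let $A_B$ be the principal submatrix of $A$ on $B$. Matrices indexed by $B\times B$ are extended by zero when necessary. A *sweep* is a matrix
$$V=I-\sum_{B\in\mathcal B}R_BA,\qquad \|V\|_A\le1,\qquad \|I-R_BA_B\|_{A_B}\le1,\tag{4}$$
where $R_B$ is indexed by $B\times B$. The local solvers $R_B$ may be inexact, nonsymmetric or zero. Examples are relaxed block Jacobi, suitably damped additive Schwarz, and each colour step of block Gauss–Seidel. The $A$-adjoint $V^*$ of a sweep is the sweep with local solvers $R_B^T$.

A *two-grid method of type $(m,\gamma,\nu)$*, with $\nu\ge1$, has the iteration matrix
$$E=V_\nu\cdots V_{j+1}(I-X)V_j\cdots V_1,\qquad \operatorname{rank}X\le\gamma n^k,\tag{5}$$
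where the $V_i$ are sweeps of one block system of multiplicity $m$. Nothing else is assumed about $X$. The two-grid method of [4] has $m=\gamma=1$ and $X=\alpha\Pi$.

### 2.2 Auxiliary results

We use the following known facts.

**(A1) Poincaré and Friedrichs inequalities.** On a cube $Q$ of side $\ell$,
$$\sum_Q|v-v_Q|^p\lesssim\ell^p\sum_{e\subset Q}|\nabla_ev|^p,\qquad p=1,2.$$
The same holds on the union of two face-adjacent cubes and on a planar annulus $\{\ell\le|x-z|<4\ell\}$. If $v$ is supported in $Q$, then $\|v\|_2^2\lesssim\ell^2\mathcal E(v)$.

**(A2) Sobolev and Hardy inequalities.** For a cube $Q\subset\mathbb Z^q$ of side $\ell$, put $N_Q(v)=\mathcal E_Q(v)+\ell^{-2}\sum_Qv^2$. Then
$$\max_Qv^2\lesssim\ell\,N_Q(v)\quad(q=1),\qquad \max_Qv^2\lesssim\log(2\ell)\,N_Q(v)\quad(q=2),$$
$$\sum_{x\in Q}\frac{v(x)^2}{(1+|x-z|)^2}\lesssim N_Q(v)\quad(q=3,\ z\in\mathbb Z^3).$$
Facts (A1) and (A2) are the usual inequalities applied to multilinear interpolants. For $q=2$ see [6] and [21, Chapter 4].

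**(A3) Maximal inequality** [20, Chapter I]. Let $\mathcal Mg(x)$ be the supremum of the means of $|g|$ over cubes containing $x$. Then $\|\mathcal Mg\|_2\lesssim\|g\|_2$.

**(A4) Green's function.** Let $k\ge3$, and let $G_O$ be the inverse of the unweighted Dirichlet Laplacian on a box $O$. Its entries are positive. There is $c_0\in(0,1)$ such that, if $\mathsf B(x,\rho)\subset O$,
$$G_O(x,y)\gtrsim(1+|x-y|)^{2-k}\qquad\text{for }|x-y|\le c_0\rho.$$
This follows from the maximum principle and the estimate $G(x)\asymp(1+|x|)^{2-k}$ on $\mathbb Z^k$ [17, Theorem 4.3.1].

**(A5) Hex theorem** [13]. Colour the points of $\prod_{i=1}^p\{0,\dots,L_i\}$ with colours $1,\dots,p$. For some $i$, the faces $x_i=0$ and $x_i=L_i$ are joined by a sequence of points of colour $i$, with consecutive points at distance at most one. Unequal sides reduce to equal sides through the map $x_i\mapsto\min\{x_i,L_i\}$.

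**(A6) Additive Schwarz identity** [21, Chapter 2]. The matrix $M=\sum_BA_B^{-1}$ is positive definite, and
$$\|v\|_{\mathcal B}^2:=v^TM^{-1}v=\min\Big\{\sum_B\|v_B\|_A^2:\ v=\sum_Bv_B,\ \operatorname{supp}v_B\subset B\Big\}.\tag{6}$$
A subscript $B\in\mathcal B$ always denotes a block component, never a mean.

## 3 Block Smoothers: Lower Bounds

This section proves the following theorem. Subsection 3.1 reduces it to finding many vectors on which all sweeps are slow. Subsection 3.2 does this for $m=1$, and Subsections 3.3–3.5 do it for $m=2$.

**Theorem 1.** *Let $A$ be as in (2), with $k\ge2$ and $n\ge6$. Let $\gamma\ge1$ and $m\in\{1,2\}$.*

*(a) Every two-grid method of type $(m,\gamma,\nu)$ satisfies*
$$1-\|E\|_A\lesssim\frac{\nu^2}{K_m(d,\gamma)}.$$

*(b) Let $\mathcal B$ have multiplicity $m$, and let $C=C_0+\sum_BR_B$ be positive definite. Assume that all terms are symmetric positive semidefinite, that $R_B$ is indexed by $B\times B$, and that $\operatorname{rank}C_0\le\gamma n^k$. Then*
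$$\lambda_{\max}(CA)/\lambda_{\min}(CA)\gtrsim K_m(d,\gamma).$$

For a symmetric cycle, $\|E\|_A$ is the spectral radius of $E$.

### 3.1 Slow Subspaces

**Lemma 1.** *Let $\|u\|_A=1$ and $\eta^2=\langle MAu,u\rangle_A$. For any sweeps $V_1,\dots,V_\nu$,*
$$\|u-V_\nu\cdots V_1u\|_A\le\nu\sqrt{8m}\,\eta,\qquad \langle V_\nu\cdots V_1u,u\rangle_A\ge1-4m\nu^2\eta^2.$$

*Proof.* By (4), $\|A_B^{1/2}R_BA_B^{1/2}\|_2\le2$. An edge meets at most $2m$ blocks. Hence every sweep satisfies
$$|\langle(I-V)u,u\rangle_A|\le2\eta^2,\qquad \|(I-V)u\|_A^2\le2m\sum_B\|R_BAu\|_A^2\le8m\eta^2.$$
The identity $I-V_\nu\cdots V_1=\sum_iV_\nu\cdots V_{i+1}(I-V_i)$ gives the first claim. Applying that claim to the adjoint sweeps, we obtain
$$1-\langle V_\nu\cdots V_1u,u\rangle_A=\sum_i\langle(I-V_i)u,V_{i+1}^*\cdots V_\nu^*u\rangle_A\le\sum_i\big(2+8m(\nu-i)\big)\eta^2\le4m\nu^2\eta^2.\qquad\square$$

Call a subspace *$K$-slow* if $\|u\|_{\mathcal B}^2\ge K\|u\|_A^2$ on it. The next lemma uses the dimension count behind optimal interpolation [7, 23].

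**Lemma 2.** *Suppose there is a $K$-slow subspace of dimension greater than $\gamma n^k$. Then $1-\|E\|_A\le4m\nu^2/K$ in Theorem 1(a), and the ratio in Theorem 1(b) is at least $K$.*

*Proof.* By (6) and the Courant–Fischer theorem, $MA$ has more than $\gamma n^k$ eigenvalues not exceeding $1/K$. Let $U$ be the span of the corresponding eigenvectors.

For (a), choose $u\in U$ with $\|u\|_A=1$ and $XV_j\cdots V_1u=0$. Then $Eu=V_\nu\cdots V_1u$, and Lemma 1 applies with $\eta^2\le1/K$.

For (b), let $\lambda=\lambda_{\max}(CA)$. The nonzero eigenvalues of $R_BA_B$ are those of $R_BA$. They are at most $\lambda$, because $R_B\le C$. Thus $R_B\le\lambda A_B^{-1}$. A nonzero $u\in U$ with $C_0Au=0$ then satisfies $\langle CAu,u\rangle_A\le(\lambda/K)\|u\|_A^2$. $\square$

We shall construct a weight $W\ge0$ such that
$$\sum Wv^2\lesssim\|v\|_{\mathcal B}^2\qquad\text{for all }v.\tag{7}$$
Suppose that nonzero vectors $u_1,\dots,u_p$ have disjoint supports and satisfy $\sum Wu_i^2\gtrsim K\mathcal E(u_i)$. An edge meets at most two of the supports. Their span is therefore $cK$-slow for a constant $c>0$.

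For a cube $Q$, put $p_B(Q)=\#(B\cap Q)/\#Q$. We call $Q$ *split* if $p_B(Q)\le9/10$ for every block $B$. In the rest of this section $n\ge6$.

### 3.2 Disjoint Blocks

**Lemma 3.** *Let $m=1$, and let $r$ be an integer with $2\le r\le d$. There is a $cr$-slow subspace of dimension $\gtrsim n^k(d/r)^{k-1}$.*

*Proof.* Let $W$ be the indicator of the points joined by an edge to another block. The only decomposition in (6) is $v_B=v\mathbf 1_B$, so (7) holds.

The grid contains $\gtrsim n^k(d/r)^{k-1}$ disjoint boxes of size $6d\times(6r)^{k-1}$. Along the middle of one such box, move a cube of side $r$ by $2d$ unit steps in the first direction. Each step changes every $p_B$ by at most $1/2$. If no position were split, disjointness would force the same block to have $p_B>9/10$ in all positions. This contradicts the bound on its diameter. So some position $Q$ is split.

For this cube, $\sum_Q|\mathbf 1_B-p_B(Q)|\ge\#(B\cap Q)/5$. Apply (A1) with $p=1$ and sum over $B$ to get $\sum_QW\gtrsim r^{k-1}$. The vector $u=(1-\operatorname{dist}(\cdot,Q)/r)_+$ is supported in the box. It satisfies $\sum Wu^2\gtrsim r^{k-1}$ and $\mathcal E(u)\lesssim r^{k-2}$. $\square$

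### 3.3 Split Cubes for Multiplicity Two

From now on $m=2$. We need a family of cubes whose position and size change in small relative steps. For an integer $b\ge2$ and $t=bj+i$, with $j\ge0$ and $0\le i<b$, set
$$h_t=2^j,\qquad \ell_t=(b+i)2^j,\qquad Q(x,t)=h_t\lfloor x/h_t\rfloor+\{0,\dots,\ell_t-1\}^k.$$
We call $Q(x,t)$ a *standard cube of level $t$*. It contains $x$. We have $\ell_{t+1}=\ell_t+h_t$ and $\ell_{t+b}=2\ell_t$. Each point lies in at most $(2b)^k$ distinct standard cubes of a given level.

Two standard cubes are *adjacent* if they can be written as $Q(x,t)$ and $Q(x',t')$ with $|x-x'|\le1$ and $|t-t'|\le1$. Their lower corners and their sides then differ by at most $2\ell_t/b$. Fix $b=b(k)$ so large that adjacent cubes $Q,Q'$ intersect and satisfy
$$|p_B(Q)-p_B(Q')|<1/20\qquad\text{for every set }B.$$

Define
$$W=\sum_{Q\text{ standard and split}}\ell(Q)^{-2}\mathbf 1_Q.$$
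The next proof is the pointwise Hardy argument of Hajłasz [14] and of Kinnunen and Martio [15].

**Lemma 4.** *This weight satisfies (7).*

*Proof.* Let $w$ be supported in one block, and put $g(y)=\sum_{e\ni y}|\nabla_ew|$. Let $Q$ be a split cube containing $x$. Since $w$ vanishes on at least a tenth of $Q$, (A1) gives $|w_Q|\lesssim\ell(Q)\mathcal Mg(x)$.

Take nested cubes from $Q$ down to $\{x\}$, passing from side $\ell$ to side $\lceil\ell/2\rceil$ at each step. By (A1), consecutive means differ by $\lesssim\ell\,\mathcal Mg(x)$. Summation yields $|w(x)|\lesssim\ell(Q)\mathcal Mg(x)$.

Choose for $Q$ a smallest split standard cube containing $x$. The sides grow geometrically with the level, so $W(x)\lesssim\ell(Q)^{-2}$. By (A3),
$$\sum Ww^2\lesssim\|\mathcal Mg\|_2^2\lesssim\mathcal E(w).$$
Finally, every decomposition in (6) satisfies $v^2\le2\sum_Bv_B^2$. $\square$

Let $r\ge1$ and $T\ge0$ be integers with $\ell_T\le d$. Let $\mathcal R$ be a translate of $\{0,\dots,3d\}^2\times\{0,\dots,3r\}^{k-2}$. Denote by $Z_0$ the set of split cubes $Q(x,t)$ with $x\in\mathcal R$ and $t\le T$.

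A subset $Z'$ of a set $Z$ of standard cubes is a *separator* of $Z$ if, for each connected component of $Z\setminus Z'$ under adjacency, the union of its cubes has diameter at most $2r$. In particular, $Z$ is a separator of itself.

**Lemma 5.** *Let $Z_j$ be a separator of $Z_{j-1}$ for $j=1,\dots,k-2$. Then $Z_{k-2}$ contains a path of distinct, consecutively adjacent cubes from level $0$ to level $T$.*

*Proof.* For a cube that is not split, order the numbers $p_B$ as $p_1\ge p_2\ge p_3\ge\cdots$. Their sum is at most 2, so $p_3\le2/3$, whereas $p_1>9/10$. Hence $p_j-p_{j+1}>1/10$ for $j=1$ or $j=2$. Call the least such $j$ the *type* of the cube.

Two adjacent cubes of type $j$ have the same $j$ leading blocks, since each $p_B$ changes by less than $1/20$. Consequently, all cubes in a connected set of one type meet a common block. If their sides are at most $d$, their union has diameter less than $3d$.

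Colour $(x,t)\in\mathcal R\times\{0,\dots,T\}$ as follows:

- with colour $j\in\{1,2\}$ if $Q(x,t)$ is not split and has type $j$;
- with colour $2+j$ if $Q(x,t)\in Z_{j-1}\setminus Z_j$;
- with colour $k+1$ if $Q(x,t)\in Z_{k-2}$.

Colours 1 and 2 cannot join faces at distance $3d$. Colours $3,\dots,k$ cannot join faces at distance $3r$. By (A5), colour $k+1$ joins $t=0$ to $t=T$. Erasing loops from the corresponding sequence of cubes gives the path. $\square$

### 3.4 Two Dimensions

**Lemma 6.** *Let $m=k=2$. There is $c>0$ such that, for each integer $L$ with $4\le L\le c\log d$, there is a $cL^2$-slow subspace of dimension $\gtrsim n^2L^{-1}\log d$.*

*Proof.* Taking $c$ small, we may assume that $d$ is large. The grid contains $\gtrsim n^2$ disjoint squares of side $6d$. Place $\mathcal R$ in the middle of one of them. Take $T$ maximal with $\ell_T\le d$, so that $\ell_T>d/2$.

Lemma 5 gives a path $Q_0,\dots,Q_p$ of split cubes. Fix $x_0\in Q_0\cap\mathcal R$, and let $\rho_i=\max_{x\in Q_i}|x-x_0|$. Then $\ell(Q_i)\le3\rho_i$, and
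$$\rho_0<b,\qquad \rho_p\ge d/6,\qquad \rho_{i+1}\le\rho_i+2\ell(Q_i)\le7\rho_i.$$

Let $j$ be an integer in $\mathcal I=[\log_8b,\log_8(d/6)]$. Some $\rho_i$ lies in $[8^j,8^{j+1})$. At least a sixth of the points of $Q_i$ have distance at least $\rho_i/2$ from $x_0$. Therefore
$$\sum_{8^{j-1}<|x-x_0|<8^{j+1}}W(x)\ge\frac16.\tag{8}$$

For an interval $[a-L,a+L]\subset\mathcal I$, define
$$u(x)=\big(L-\big|\log_8|x-x_0|-a\big|\big)_+,\qquad u(x_0)=0.$$
This vector is supported in the chosen square. Its differences are $\lesssim|x-x_0|^{-1}$, so $\mathcal E(u)\lesssim L$. For $|j-a|\le L/2$ we have $u\ge L/4$ on the annulus in (8). Each point lies in at most two of these annuli, so $\sum Wu^2\gtrsim L^3$.

The interval $\mathcal I$ contains $\gtrsim L^{-1}\log d$ such intervals with disjoint interiors. They give vectors with disjoint supports. $\square$

### 3.5 Three and More Dimensions

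When $k\ge3$, a single path of split cubes carries too little weight. We show that around a suitable path the weight grows like the measure of a set of codimension two. The cut-and-replace step comes from [19]. We apply it to cubes of many sizes at once, weighted by a Perron eigenvector.

**Lemma 7.** *Let $m=2$ and $k\ge3$. There are constants $c>0$ and $r_0\ge2$ such that, for each integer $r$ with $r_0\le r\le d$, there is a $(c\log^2r)$-slow subspace of dimension $\gtrsim n^k(d/r)^{k-2}$.*

*Proof.* Take $T$ maximal with $s:=\ell_T\le\sqrt r$. For large $r_0$ we have $T\gtrsim\log r$. Let $O$ be the set of points within distance $r$ of $\mathcal R$. It fits in a box of size $(6d)^2\times(6r)^{k-2}$. Hence $\Omega$ contains $\gtrsim n^k(d/r)^{k-2}$ disjoint translates of $O$, and it suffices to find one suitable vector in each.

*Step 1: the vector.* Put $W_0=\sum_{Q\in Z_0}\ell(Q)^{-2}\mathbf 1_Q\le W$. This weight is supported in $O$. It is nonzero by Lemma 5, applied with all $Z_j=Z_0$.

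Let $u$ maximize $\sum W_0u^2/\mathcal E(u)$ among vectors supported in $O$, and let $\lambda>0$ be the maximum. Replacing $u$ by $|u|$, we may assume $u\ge0$. The eigenvalue equation is
$$\lambda u(x)=\sum_yG_O(x,y)W_0(y)u(y),\tag{9}$$
so $u>0$ on $O$. We must prove $\lambda\gtrsim\log^2r$.

*Step 2: minimal separators.* For $0\le j\le k-2$ and $Z\subset Z_0$, set
$$\mu_j(Z)=\sum_{Q\in Z}u_Q\,\ell(Q)^{k-2-j}.$$
For $j=1,\dots,k-2$ in turn, choose a separator $Z_j$ of $Z_{j-1}$ that minimizes $\mu_j$. Fix any point $x$, and let $Z[\rho]$ denote the cubes of $Z$ contained in $\mathsf B(x,\rho)$. We claim that
$$\rho\,\mu_j(Z_j[\rho])\le\mu_{j-1}(Z_{j-1}[3\rho])\qquad\text{for integers }s\le\rho\le r/2.\tag{10}$$

For an integer $\rho'\in[\rho,2\rho)$, let $S_{\rho'}$ consist of the cubes of $Z_{j-1}$ that meet both $\mathsf B(x,\rho')$ and its complement. Consider
$$Z'=(Z_j\setminus Z_j[\rho'])\cup S_{\rho'}.$$
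Adjacent cubes intersect, so a component of $Z_{j-1}\setminus Z'$ lies entirely inside or entirely outside the ball. In the first case its diameter is at most $2\rho'\le2r$. In the second case it is contained in a component of $Z_{j-1}\setminus Z_j$. Thus $Z'$ is a separator, and minimality gives
$$\mu_j(Z_j[\rho])\le\mu_j(Z_j[\rho'])\le\mu_j(S_{\rho'}).$$
A cube $Q$ belongs to $S_{\rho'}$ for at most $\ell(Q)$ values of $\rho'$, and all these cubes lie in $\mathsf B(x,3\rho)$. Summing over $\rho'$ proves (10).

*Step 3: the first logarithm.* By Lemma 5, $Z_{k-2}$ contains a path $Q_0,Q_1,\dots$ from level 0 to level $T$. The level of $Q_i$ is at most $i$. So the path has at least $T+1$ cubes, and
$$\operatorname{diam}(Q_0\cup\dots\cup Q_T)\le\sum_{t\le T}\ell_t\le2bs.$$
Choose $x$ to be a point of this union at which $u$ is smallest. Then $\mu_{k-2}(Z_{k-2}[\rho])\ge Tu(x)$ for $\rho\ge2bs$. Applying (10) $k-2$ times, we obtain
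$$\sum_{\mathsf B(x,3^{k-2}\rho)}W_0u\ \ge\ \mu_0(Z_0[3^{k-2}\rho])\ \ge\ \rho^{k-2}\,T\,u(x)\tag{11}$$
for integers $2bs\le\rho\le3^{2-k}r$.

*Step 4: the second logarithm.* The point $x$ is within distance $s$ of $\mathcal R$, so $\mathsf B(x,r/2)\subset O$. Let $\mathcal D$ be the set of powers of two in $[2bs,\,3^{2-k}c_0r/2]$. For large $r_0$ it has $\gtrsim\log r$ elements. Since $k\ge3$, (A4) and a geometric sum give
$$G_O(x,y)\gtrsim\sum_{\rho\in\mathcal D}\rho^{2-k}\,\mathbf 1_{\mathsf B(x,3^{k-2}\rho)}(y).$$
Insert this in (9) and use (11). We get $\lambda u(x)\gtrsim T\,(\#\mathcal D)\,u(x)$, and hence $\lambda\gtrsim\log^2r$. $\square$

*Proof of Theorem 1.* For a small constant $\epsilon>0$, put
$$r=\lfloor\epsilon d\gamma^{-1/(k-m)}\rfloor\quad(m<k),\qquad L=\lfloor\epsilon\gamma^{-1}\log d\rfloor\quad(m=k=2).$$
If this number is below the lower threshold in the relevant one of Lemmas 3, 6 and 7, then $K_m(d,\gamma)\lesssim1$ and there is nothing to prove. Otherwise that lemma gives a $cK_m(d,\gamma)$-slow subspace. Its dimension exceeds $\gamma n^k$ when $\epsilon$ is small enough. Lemma 2 completes the proof. $\square$

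## 4 Aggregation and Shifted Block Smoothers: Convergence Analysis

We now construct methods that attain the bounds. Subsections 4.1 and 4.2 give the smoothing and approximation estimates. Subsection 4.3 shows what two shifted sweeps do to the grid transfer operator. Convergence is proved in Subsection 4.4, and the size of $\alpha$ is discussed in Subsection 4.5. Unless stated otherwise, $k\ge1$ and $n\ge1$.

For $j=0,1,2$, let $\sigma_j=j\lfloor d/3\rfloor$. Let $\mathcal P_j$ be the partition of $\Omega$ cut out by the cubes $\Omega_i+(\sigma_j,\dots,\sigma_j)$, and let $D_j$ be the corresponding block diagonal part of $A$. The undamped and damped block Jacobi sweeps are
$$J_j=I-D_j^{-1}A,\qquad H_j=I-\tfrac12D_j^{-1}A.$$
Put $I_1=\{0\}$, $I_2=\{1,2\}$ and $I_3=\{0,1,2\}$. The partitions with $j\in I_m$ together form a block system of multiplicity $m$.

To describe the interfaces, set
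$$\tau_j(t)=1+\operatorname{dist}\big(t,\{\sigma_j-1,\sigma_j\}+d\mathbb Z\big),\qquad \delta_j(x)=\min_l\tau_j(x_l),\qquad \Gamma_j=\{\delta_j=1\}.$$
Thus $\Gamma_j$ consists of the endpoints of the edges between different cubes of the $j$th tiling. Let
$$\varrho_{ij}=\max\{\delta_i,\delta_j\},\qquad \varrho=\max\{\delta_0,\delta_1,\delta_2\}.$$
These functions are 1-Lipschitz and take values in $[1,d]$. We repeatedly use the following fact. If $f$ and $F$ are 3-Lipschitz and $1\le f\le F$, then the values of $F$ at the ends of an edge $e$ are comparable, and $|\nabla_e(f/F)|\lesssim1/F$.

### 4.1 Smoothing Property for Shifted Block Jacobi

The matrix $2D_j-A$ is diagonally dominant, so $A\le2D_j$. Hence $J_j$ and $H_j$ are $A$-self-adjoint sweeps. The definitions also give
$$\sum_{\Gamma_j}v^2\le\|v\|_{D_j}^2\lesssim\|v\|_A^2+\sum_{\Gamma_j}v^2,\tag{12}$$
$$\|Av\|_2+\|D_j^{-1}Av\|_A\lesssim\|Av\|_{D_j^{-1}}\lesssim\|v\|_A.\tag{13}$$

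Since $J_j=D_j^{-1}(D_j-A)$, the vector $J_jv$ depends only on the values of $v$ on $\Gamma_j$. As $D_j$ is an M-matrix, the entries of $J_j$ are nonnegative. They vanish between points at distance greater than $d$. The row sums are at most 1, and they equal 1 at points farther than $d$ from $\mathbb Z^k\setminus\Omega$.

The undamped sweep can have eigenvalues near $-1$. This is the reason for the last term in the next lemma.

**Lemma 8.** *For every $v$,*
$$\|Av\|_{D_j^{-1}}^2\le2\big(\|v\|_A^2-\|H_jv\|_A^2\big),\qquad \|Av\|_{D_j^{-1}}^2\lesssim\|v\|_A^2-\|J_jv\|_A^2+\|Av\|_2^2.$$

*Proof.* The first inequality follows from $1-(1-t/2)^2\ge t/2$ on $[0,2]$.

For the second, write $z=D_j^{-1}Av=z'+z''$, where $z''=z\mathbf 1_{\Gamma_j}$. By (12), $\|z''\|_2+\|z'\|_A\lesssim\|z\|_{D_j}$. Since $J_jz'=0$, we have $\|J_jv\|_A\le\|v-tz'\|_A$ for all real $t$. Minimizing over $t$ gives
$$\langle v,z'\rangle_A^2\le\|z'\|_A^2\big(\|v\|_A^2-\|J_jv\|_A^2\big).$$
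The claim follows from $\|Av\|_{D_j^{-1}}^2=\|z\|_{D_j}^2=\langle v,z'\rangle_A+(z'')^TAv$. $\square$

### 4.2 Approximation Property

Define the weights $\Phi_1=\mathbf 1_{\Gamma_0}$, $\Phi_2=\varrho_{12}^{-2}$ and $\Phi_3=\varrho^{-2}$. The use of Hardy's inequality where an overlap degenerates goes back to Lions [18].

**Lemma 9.** *For $m=1,2,3$ and all vectors $v,w$,*
$$|\langle v,w\rangle_A|\lesssim\Big(\sum_{j\in I_m}\|Av\|_{D_j^{-1}}\Big)\Big(\|w\|_A^2+\sum\Phi_mw^2\Big)^{1/2}.\tag{14}$$
*For every function $w$ on a cube $Q$ of side $\ell\le d$,*
$$\sum_Q\Phi_1w^2\lesssim\ell N_Q(w),\qquad \sum_Q\Phi_2w^2\lesssim\log^2(2\ell)N_Q(w),\qquad \sum_Q\Phi_3w^2\lesssim N_Q(w).\tag{15}$$

*Proof.* For $m=1$, (14) follows from (12) and the Cauchy–Schwarz inequality. For $m=2,3$, use the partition of unity $\theta_j=\delta_j/\sum_{i\in I_m}\delta_i$. We have $|\nabla_e\theta_j|^2\lesssim\Phi_m$, and $\theta_j^2\le\Phi_m$ on $\Gamma_j$. By (12),
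$$\|\theta_jw\|_{D_j}^2\lesssim\|w\|_A^2+\sum\Phi_mw^2.$$
Writing $w=\sum_{j\in I_m}\theta_jw$ gives (14).

The set $Q\cap\Gamma_0$ lies in at most $2k$ coordinate hyperplanes. The first bound in (15) follows from (A2) on the lines normal to them.

Let $m=2,3$. For $i\ne j$ we have $\tau_i(t)+\tau_j(t)\ge\lfloor d/3\rfloor$. If the minima defining $\delta_i(x)$ and $\delta_j(x)$ are attained at the same coordinate, one of them is therefore $\gtrsim d$. Consequently,
$$\Phi_m(x)\lesssim d^{-2}+\sum_{(l_j)}\Big(\max_{j\in I_m}\tau_j(x_{l_j})\Big)^{-2},\tag{16}$$
where the sum runs over choices of distinct coordinates $l_j$, $j\in I_m$.

Fix one such choice and freeze the other coordinates. On the resulting $m$-dimensional slice of $Q$, the corresponding term is $\lesssim\sum_z(1+|x-z|)^{-2}$. Here $z$ ranges over boundedly many points of $(\sigma_j)_{j\in I_m}+d\mathbb Z^m$. For $m=3$, apply the Hardy inequality in (A2). For $m=2$, combine the Sobolev inequality in (A2) with $\sum_x(1+|x-z|)^{-2}\lesssim\log(2\ell)$. Then sum over the slices. $\square$

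### 4.3 The Grid Transfer Operator after Two Sweeps

The indicator of an aggregate has energy of order $d^{k-1}$. Two undamped sweeps reduce this to $d^{k-2}$.

**Lemma 10.** *For each aggregate, $\psi_i=J_2J_1\mathbf 1_{\Omega_i}$ takes values in $[0,1]$, is supported within distance $2d$ of $\Omega_i$, and satisfies $\|\psi_i\|_A^2\lesssim d^{k-2}$.*

*Proof.* The first two claims follow from Subsection 4.1. Put
$$g=\mathbf 1_{\Omega_i}\frac{\delta_0}{\varrho_{01}},\qquad \chi=\frac{\varrho_{01}}{\varrho},\qquad w=D_1^{-1}Ag=g-J_1g.$$
Then $0\le g\le1$ and $|w|\le1$. Moreover, $g=\mathbf 1_{\Omega_i}$ on $\Gamma_1$ and $\chi=1$ on $\Gamma_2$. Hence $\psi_i=J_2(\chi g-\chi w)$, and it suffices to bound $\|\chi g\|_A$ and $\|\chi w\|_A$.

On an edge leaving $\Omega_i$ we have $\delta_0=1$. Therefore $|\nabla_eg|\lesssim1/\varrho_{01}$ on every edge. It follows that, at either end of any edge,
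$$|\nabla_e\chi|+\chi|\nabla_eg|\lesssim1/\varrho.\tag{17}$$
Let $\Sigma$ be the sum of $\varrho^{-2}$ over the points within distance $d+1$ of $\Omega_i$. Applying (15) to a constant function gives $\Sigma\lesssim d^{k-2}$. By (17), $\|\chi g\|_A^2\lesssim\Sigma$.

Expanding the quadratic form and using $D_1w=Ag$, we find
$$\|\chi w\|_{D_1}^2=\langle\chi^2w,g\rangle_A+\sum_{e=\{x,y\}}a_e(\nabla_e\chi)^2w(x)w(y),$$
where the sum runs over the edges inside blocks of $\mathcal P_1$. This sum is $\lesssim\Sigma$. Also,
$$|\nabla_e(\chi^2w)|\le\chi(x)|\nabla_e(\chi w)|+\chi(y)|\nabla_e\chi|.$$
By (17) and the Cauchy–Schwarz inequality,
$$\|\chi w\|_A^2\le2\|\chi w\|_{D_1}^2\lesssim\Sigma^{1/2}\|\chi w\|_A+\Sigma.$$
Thus $\|\chi w\|_A^2\lesssim\Sigma$. $\square$

**Lemma 11.** *Let $\bar P=J_2J_1P$. There is a constant $C_1$ such that, for all $y$,*
$$\|\bar Py\|_A^2+d^{-2}\|\bar Py-Py\|_2^2\le\frac{C_1}{d}\,\|Py\|_A^2.$$

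*Proof.* Set $\psi_i=0$ when $\Omega_i\not\subset\Omega$. Fix an aggregate $\Omega_j$, and let $\Omega_j^+$ be the set of points within distance 1 of it. On $\Omega_j^+$, only the $\psi_i$ with $|i-j|\le3$ can be nonzero.

If all these $\Omega_i$ are aggregates, then $\sum_i\psi_i=1$ on $\Omega_j^+$, and we put $\beta=y_j$. Otherwise we put $\beta=0$. In both cases $\beta$ is a value of $y$ on $\mathsf B(j,3)$, and
$$\bar Py-\beta=\sum_{|i-j|\le3}(y_i-\beta)\psi_i\ \text{ on }\Omega_j^+,\qquad (y_i-\beta)^2\lesssim\mathcal E_{\mathsf B(j,3)}(y).$$
By Lemma 10,
$$\mathcal E_{\Omega_j^+}(\bar Py)+d^{-2}\sum_{\Omega_j}(\bar Py-y_j)^2\lesssim d^{k-2}\mathcal E_{\mathsf B(j,3)}(y).$$
Sum over $j$ and use (3). $\square$

The matrix $\bar P$ is used only in the analysis. The methods in Theorem 2 use $P$ and $P^TAP$.

### 4.4 Two-Grid Convergence and Optimality

Consider the symmetric cycles
$$
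\begin{aligned}
E_1&=H_0\,(I-\Pi)\,H_0,\\
E_2&=H_2J_2J_1\,(I-\alpha\Pi)\,J_1J_2H_2,\\
E_3&=H_0J_2J_1\,(I-\alpha\Pi)\,J_1J_2H_0.
\end{aligned}
$$
Since the identity is a sweep, $E_m$ is of type $(m,1,6)$. The cycle $E_1$ is the symmetric method of [4] with $\omega=1/2$ and no over-relaxation. Its bound below is the familiar one for minimal overlap.

**Theorem 2.** *Let $A$ be as in (2), with $k,n\ge1$ and $d\ge3$. There is $c_1=c_1(k,\Lambda)>0$ such that, for $0<\alpha\le c_1d$,*
$$1-\|E_1\|_A\gtrsim\frac1d,\qquad 1-\|E_2\|_A\gtrsim\frac1{\log^2d+d/\alpha},\qquad 1-\|E_3\|_A\gtrsim\frac\alpha d.$$
*In particular, $E_3$ with $\alpha=c_1d$ converges at a rate independent of $n$ and $d$.*

*Proof.* Let $m\in\{2,3\}$ and fix $u$. Let $v$ be the result of the first, damped sweep, and put $v'=J_2v$ and $v''=J_1v'$. For every $y$ we have $\langle v'',Py\rangle_A=\langle v,\bar Py\rangle_A$. Lemma 11 therefore gives $\|\Pi v''\|_A^2\le(C_1/d)\|u\|_A^2$. With $c_1=1/(2C_1)$,
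$$\langle E_mu,u\rangle_A=\|v''\|_A^2-\alpha\|\Pi v''\|_A^2\ge-\tfrac12\|u\|_A^2.$$

It remains to bound the largest eigenvalue. Put $\varepsilon^2=\langle(I-E_m)u,u\rangle_A$. Then
$$\varepsilon^2=(\|u\|_A^2-\|v\|_A^2)+(\|v\|_A^2-\|v'\|_A^2)+(\|v'\|_A^2-\|v''\|_A^2)+\alpha\|\Pi v''\|_A^2,$$
and all four terms are nonnegative. We apply Lemma 8 and (13) to the three sweeps in order.

- The damped sweep, with index $j$, shows that $\|u-v\|_A$, $\|Av\|_{D_j^{-1}}$ and $\|Av\|_2$ are $\lesssim\varepsilon$.
- The sweep $J_2$ then gives the same bound for $\|Av\|_{D_2^{-1}}$, $\|v-v'\|_A$ and $\|Av'\|_2$.
- The sweep $J_1$ gives it for $\|Av'\|_{D_1^{-1}}$ and $\|v'-v''\|_A$.

Using (13) once more, we conclude that
$$\|u-v\|_A+\|v-v''\|_A+\sum_{j\in I_m}\|Av\|_{D_j^{-1}}\lesssim\varepsilon.\tag{18}$$

Let $y_i=v_{\Omega_i}$. By (3) and (A1), applied to single cubes and to adjacent pairs,
$$\|v-Py\|_2^2\lesssim d^2\|v\|_A^2,\qquad \|Py\|_A^2\lesssim d\,\|v\|_A^2.\tag{19}$$
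By Lemma 11, $w=v-\bar Py$ satisfies $\|w\|_A^2+d^{-2}\|w\|_2^2\lesssim\|v\|_A^2$. Summing (15) over the aggregates gives $\sum\Phi_mw^2\lesssim K\|v\|_A^2$, where $K=\log^2d$ for $m=2$ and $K=1$ for $m=3$. By (14), (18) and (19),
$$\|v\|_A^2=\langle\Pi v'',Py\rangle_A+\langle v,w\rangle_A\lesssim\varepsilon\big(\sqrt{d/\alpha}+\sqrt K\big)\|v\|_A.$$
With (18), this yields $\|u\|_A^2\lesssim(K+d/\alpha)\varepsilon^2$, as required.

The spectrum of $E_1$ is nonnegative. For this cycle put $v=v''=H_0u$. Then (18) holds and $\|\Pi v\|_A\le\varepsilon$. Take $w=v-Py$, so that $\mathcal E_{\Omega_i}(w)=\mathcal E_{\Omega_i}(v)$. By (15) and (19), $\|w\|_A^2+\sum\Phi_1w^2\lesssim d\|v\|_A^2$. The same final step gives $\|u\|_A^2\lesssim d\,\varepsilon^2$. $\square$

With other coarse spaces, Theorem 1(a) is attained for every $\gamma\ge1$.

**Theorem 3.** *Let $A$ be as in (2), with $k\ge2$. For $m\in\{1,2\}$ and $\gamma\ge1$ there is a symmetric method of type $(m,\gamma,6)$ with $1-\|E\|_A\gtrsim1/K_m(d,\gamma)$. Hence, for $n\ge6$,*
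$$\sup\big\{1-\|E\|_A:\ E\text{ of type }(m,\gamma,6)\big\}\asymp\frac1{K_m(d,\gamma)}.$$

*Proof.* Let $K\gtrsim1$, and suppose that $\sum\Phi_mw^2\lesssim K\|w\|_A^2$ on a subspace $Y$. Let $X$ be the $A$-orthogonal projector with kernel $Y$. Use $X$ in place of $\Pi$ in $E_1$, or in place of $\alpha\Pi$ in $E_2$.

The resulting cycle has nonnegative spectrum. Estimate (18) remains valid, and $\|Xv''\|_A\le\varepsilon$ gives $\|Xv\|_A\lesssim\varepsilon$. Applying (14) with $w=v-Xv\in Y$, we obtain $\|u\|_A^2\lesssim K\varepsilon^2$. So $1-\|E\|_A\gtrsim1/K$, and $\operatorname{rank}X=\operatorname{codim}Y$. We now construct $Y$. Below, $r$ and $L$ are integers with $1\le r\le d$ and $L\ge1$.

*Case $m=1$.* Tile $\mathbb Z^k$ by cubes of side $r$, and require mean zero on each tile that meets $\Gamma_0\cap\Omega$. The codimension is $\lesssim n^k(d/r)^{k-1}$. By (15) and (A1), we can take $K=r$.

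*Case $m=2$, $k\ge3$.* For each $\ell=2^ir\le d$, $i\ge0$, tile $\mathbb Z^k$ by cubes of side $\ell$. Require mean zero on every tile containing a point of $\Omega$ with $\varrho_{12}\le4\ell$. Unless $\ell\gtrsim d$, (16) shows that such points lie within $O(\ell)$ of $O(n^2)$ coordinate planes of codimension two. In either case there are $\lesssim n^k(d/\ell)^{k-2}$ such tiles. The total codimension is thus $\lesssim n^k(d/r)^{k-2}$.

By (15) and (A1), the selected tiles of side $r$ contribute $\lesssim\log^2(2r)\mathcal E(w)$ to $\sum\Phi_2w^2$. Any remaining point of $\Omega$ satisfies $2\ell<\varrho_{12}\le4\ell$ for one of the sides $\ell$. On its tile $Q$ of that side we have $\ell<\varrho_{12}<5\ell$. These tiles therefore have bounded overlap, and (A1) gives $\sum_Q\Phi_2w^2\lesssim\mathcal E_Q(w)$. So we can take $K=\log^2(2r)$.

*Case $m=k=2$.* Let $z$ range over the $O(n^2)$ points of $\{(\sigma_1,\sigma_2),(\sigma_2,\sigma_1)\}+d\mathbb Z^2$ within distance $d$ of $\Omega$. By (16),
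$$\Phi_2(x)\lesssim\sum_{z:\,|x-z|\le d}(1+|x-z|)^{-2}\qquad(x\in\Omega).$$
For each $z$, put $S_0=\mathsf B(z,1)$ and $S_i=\{2^{i-1}\le|x-z|<2^{i+1}\}$ for $1\le i\le\log_2d$. Require $w_{S_i}=0$ whenever $L$ divides $i$. The codimension is $\lesssim n^2(1+L^{-1}\log d)$, and
$$\sum_iw_{S_i}^2\le L^2\sum_i(w_{S_{i+1}}-w_{S_i})^2.$$
Consecutive sets share $\asymp4^i$ points. By (A1),
$$4^{-i}\sum_{S_i}w^2\lesssim w_{S_i}^2+\mathcal E_{S_i}(w),\qquad (w_{S_{i+1}}-w_{S_i})^2\lesssim\mathcal E_{S_i}(w)+\mathcal E_{S_{i+1}}(w).$$
Summing over $i$ and $z$ shows that we can take $K=L^2$.

Finally, choose $r=\lceil C_2d\gamma^{-1/(k-m)}\rceil$ or $L=\lceil C_2\gamma^{-1}\log d\rceil$, with a large constant $C_2$. If $\gamma$ exceeds a suitable constant $\gamma_0$, then $r\le d$, the codimension is at most $\gamma n^k$, and $K\lesssim K_m(d,\gamma)$. If $\gamma\le\gamma_0$, then $K_m(d,\gamma)\asymp K_m(d,1)$, and Theorem 2 with $\alpha=c_1d$ provides the method. The two-sided estimate follows from Theorem 1. $\square$

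**Remark 1.** Let $k\ge2$, and fix a number $\nu\ge6$ of sweeps. By Theorems 1 and 3, the number of coarse unknowns per aggregate needed for convergence uniform in $n$ and $d$ has exact order $d^{k-1}$ for $m=1$. For $m=2$ it has exact order $\log d$ when $k=2$, and $d^{k-2}$ when $k\ge3$.

### 4.5 Choice of the Over-relaxation Parameter

Aggregation underestimates smooth errors, which is the motivation for over-relaxation in [2, 5]. The following quantitative form shows that the rate $\alpha/d$ in Theorem 2 is sharp as $n\to\infty$.

**Theorem 4.** *Let $E$ be of type $(m,1,\nu)$ with $m\le3$, $X=\alpha\Pi$ and $\alpha\ge0$. Then*
$$1-\|E\|_A\lesssim\frac\alpha d+\frac{(1+\alpha)\nu^2}{n^2}.$$

*Proof.* Let $u$ be an eigenvector for the smallest eigenvalue of $A$, with $\|u\|_A=1$. Then $\|Au\|_2^2=\lambda_{\min}(A)\lesssim(nd)^{-2}$. The Friedrichs inequality gives $A_B\gtrsim d^{-2}I$, so $\eta\lesssim1/n$ in Lemma 1. Together with (3), it also gives $\|Py\|_2^2\lesssim dn^2\|Py\|_A^2$. Hence $\|\Pi u\|_A^2\lesssim1/d$.

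By Lemma 1, the vectors $u'=V_j\cdots V_1u$ and $u''=V_{j+1}^*\cdots V_\nu^*u$ lie within $O(\nu/n)$ of $u$ in the energy norm. The claim follows from Lemma 1 and
$$\langle Eu,u\rangle_A=\langle V_\nu\cdots V_1u,u\rangle_A-\alpha\langle\Pi u',\Pi u''\rangle_A.\qquad\square$$

## 5 Example: the One-Dimensional Laplacian in Block Form

Let $k=1$ and $a_e=1$. Then $A$ is the matrix $T_n(\mathbf f^{[d]})$ of [4, Subsection 4.1.1]. Theorem 1 does not cover this case, but the method of [4] admits a direct bound.

Consider (5) with $X=\alpha\Pi$ and $V_l=I-\omega_lD_0^{-1}A$, where $0<\omega_l\le1$. Keep $d$, $\nu$, $\alpha$ and the $\omega_l$ fixed. Define
$$u(di+t)=(-1)^i\Big(t-\frac{d-1}2\Big),\qquad 0\le t<d,\quad 0\le i<n.$$
This vector takes equal values on the two sides of each interior interface. So only the two boundary edges contribute to $\langle u,Py\rangle_A$, and $\|\Pi u\|_A$ is bounded independently of $n$.

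On each aggregate other than the first and the last, $Au$ and $D_0u$ vanish except at the two endpoints. There they equal $\mp(-1)^i$ and $\mp(-1)^i(d+1)/2$, respectively. Thus $D_0^{-1}Au=\frac2{d+1}u$ on these aggregates.

Each factor of $E$ therefore maps $u$ to a multiple of $u$, up to a vector whose energy is bounded in $n$. The norms of the factors are also bounded in $n$, while $\|u\|_A^2\ge n(d-1)$. Hence
$$\liminf_{n\to\infty}\|E\|_A\ \ge\ \prod_{l=1}^\nu\Big(1-\frac{2\omega_l}{d+1}\Big)\ \ge\ 1-\frac{2\nu}{d+1}.$$
In the circulant case with even $n$, the vector $u$ is an exact eigenvector, and its eigenvalue is this product.

So no choice of $\alpha$ and of $\omega_l\in(0,1]$ removes the deterioration in $d$ while the smoother blocks coincide with the aggregates. For the same Toeplitz matrix and the same coarse matrix, the shifted cycle $E_3$ with $\alpha=c_1d$ converges uniformly.

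## 6 Conclusions

For the diffusion matrices (2) with $k\ge2$ and $n\ge6$, we have determined the best two-grid rate of type $(m,\gamma,6)$, up to constants in its distance from 1. With one coarse unknown per aggregate, this distance has order $1/d$, $1/\log^2d$ and $1$ for $m=1,2,3$. Block Jacobi and plain aggregation, the components studied in [4], attain all three orders when the partitions are shifted and the coarse correction is scaled as in Theorem 2.

Several questions remain. The constant $c_1$ has not been optimized, and we do not claim that the dependence on $\nu$ in Theorem 1 is sharp. The analysis counts sweeps and leaves out the cost of the block solves. The high-order finite element and B-spline matrices of [4] are not of the form (2), and their sharp dependence on the polynomial degree is not settled here.
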